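\documentclass[aps]{revtex4}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Summing the loop series of randomly twisted vertex models in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The loop series of Chertkov and Chernyak expresses the partition function of a vertex model, or tensor network, as its Belief Propagation (BP) value times a sum of exponentially many terms. We prove that this sum can typically be evaluated to any relative accuracy in polynomial time, without positivity and even when its cluster expansion diverges. The graph is any graph of bounded degree, and the tensors may be chosen adversarially. The only randomness needed is a twist of each edge by a gauge transformation that BP leaves unfixed. The hypothesis is local: a partly excited vertex has a small amplitude, and a fully excited vertex has an amplitude of at most $\lambda<1$. The same hypothesis gives exponential decay of correlations, which fails at $\lambda=1$. As consequences, for large constant bond dimension, one can contract random projected entangled pair states of any physical dimension $d\ge2$, and biased complex Gaussian networks all the way to their sign-problem transition. The algorithm solves least-squares problems built from loops of logarithmic size.
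\end{abstract}

\maketitle

The Bethe-Peierls approximation, known in information science as Belief Propagation (BP), is exact on trees and often accurate elsewhere. Chertkov and Chernyak \cite{06CC} identified what it leaves out. They showed that the BP equations fix a gauge on the edges of a vertex model, and that in this gauge the partition function is the BP value multiplied by a finite series over generalized loops. The construction extends to larger alphabets \cite{07CC} and is now used to contract the tensor networks of quantum physics \cite{24EPM}. The series is exponentially long, however. The conclusions of \cite{06CC} ask for affordable approximations of increasing accuracy built from it, and name disordered and quantum models as targets.

The existing general guarantees rest on a convergent expansion of $\ln Z$. They require every loop to be exponentially small in its size \cite{86KP,25MZ,26MST}, or $Z$ to be free of zeros in a complex region \cite{16Bar}. A large disordered system can violate both conditions even when the disorder is weak, because somewhere it contains a short loop of large weight. For positive weights, such rare regions can be handled by probabilistic and multiscale methods \cite{84FI,95DKP}. For complex weights, a rare region can make the partition function nearly vanish, and this amplifies the influence of distant parts of the graph.

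Two problems illustrate the difficulty. Contracting a projected entangled pair state (PEPS) is \#P-hard \cite{07SWVC}, and exact contraction remains hard on average \cite{20HHEG}. Replica and numerical arguments suggest that approximate contraction of a random PEPS is nevertheless easy \cite{24GSH}. The decay of correlations proved in \cite{22LP} needs dimensions that grow with the system. Similarly, random networks on the square lattice with bond dimension $q$ were observed to become easy once the mean of the entries is of order $1/q$ \cite{25CJHS}. Jiang, Chen, Schuch and Hangleiter \cite{25JCSH} gave an algorithm at this scale, but it takes quasi-polynomial time and needs $q$ at least of the order of the number of tensors. Simulability of random PEPS is also the subject of the recent preprint \cite{26Bath}, with which our statements on independent Gaussian tensors may overlap.

Here we treat a wider class of models, suggested by the gauge structure of \cite{06CC}. The BP equations single out one ground state on each edge and leave the basis of excited states free. Rotating that basis consistently at both ends of an edge changes nothing. Rotating it at one end only, which we call a twist, preserves the BP solution and its value but changes the loops. We fix the graph and the tensors and choose the twists at random. Under a local condition on the tensors, we show that the whole series can then be summed in polynomial time. For worst-case twists the same problem is NP-hard. To our knowledge, no such result was known for prescribed tensors.

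The proof has two parts. First, ratios of partial loop sums satisfy the linear Kirkwood-Salsburg equations \cite{71GK}. We show that any two approximate solutions of moderate growth nearly agree, so that a least-squares solution is accurate. The comparison uses a cancellation between two replicas, as in \cite{72HL,95DKP}. The idea of turning such a comparison into an optimization problem comes from Moitra's algorithm \cite{19Moi}, which needs positive weights. Second, we show that the true solution has moderate growth by averaging a small negative power over one twist at a time. This adapts the fractional moment method of Aizenman and Molchanov \cite{93AM}.

Section~\ref{sec:models} introduces three twisted models and states the results. Section~\ref{sec:sum} develops the summation method for an abstract gas of loops. Section~\ref{sec:twist} applies it to the three models, and Section~\ref{sec:con} lists what remains open. Two appendices show that the threshold is sharp and that the usual expansion can diverge below it.

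\section{Loop series for twisted vertex models}
\label{sec:models}

\subsection{General vertex model}

Let $G=(V,E)$ be a simple graph with $n$ vertices, whose degrees lie between $1$ and $\Delta$. Write $\partial a$ for the set of edges at a vertex $a$. An edge $e=(ab)$, oriented arbitrarily, carries two variables $\sigma_{ab},\sigma_{ba}\in\{0,1,\dots,N\}$. We call $0$ the ground state and the other values excited. Each vertex has a complex function $f_a$ of ${\bm\sigma}_a=(\sigma_{ab})_b$, with $f_a({\bm 0})\ne0$. Each edge has a matrix $g_e=1\oplus h_e$, where the \emph{twist} $h_e$ acts on the $N$ excited states. The partition function is
\begin{equation}
Z=\sum_{\bm\sigma}\prod_{a\in V}f_a({\bm\sigma}_a)\prod_{e=(ab)}g_e(\sigma_{ab},\sigma_{ba}).
\label{Z}
\end{equation}

For $J\subseteq\partial a$, let $f_a^J$ be the restriction of $f_a/f_a({\bm0})$ to the configurations that are excited exactly on $J$. Sorting the terms of Eq.~(\ref{Z}) by their set of excited edges gives
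\begin{equation}
Z=Z_0\sum_{C\subseteq E}r(C),\qquad Z_0=\prod_a f_a({\bm0}),
\label{series}
\end{equation}
where $r(C)$ is the contraction of the tensors $f_a^{C\cap\partial a}$ with the matrices $h_e$, $e\in C$. We have $r(\emptyset)=1$, and $r$ is multiplicative over vertex-disjoint unions.

The BP gauge condition is $f_a^J=0$ for $|J|=1$. When it holds, only generalized loops contribute and Eq.~(\ref{series}) is the loop series of \cite{06CC,07CC}. We need it to hold only approximately, and we call every $C$ a loop.

Throughout, the functions $f_a$ are deterministic, or random and independent. The twists are independent of each other and of the $f_a$. The norm $\|\cdot\|$ is Euclidean.

\subsection{Three kinds of twist}

\subsubsection{Complex model}

The $f_a$ are arbitrary and $h_e$ is Haar distributed on $U(N)$. The \emph{amplitude} of $J\subseteq\partial a$ is
\begin{equation}
\theta_a(J)=N^{-|J|/4}\,\|f_a^J\|.
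\label{theta}
\end{equation}

\subsubsection{Quantum model}

Each end of an edge carries $\mathbb C^D$, with $D\ge2$. Each vertex has a linear map $\Phi_a$ from $(\mathbb C^D)^{\otimes\partial a}$ to a physical space, normalized so that $\rho_a=\Phi_a^\dagger\Phi_a$ has unit trace. For $W_e$ Haar distributed on $U(D)$, consider the PEPS
\[
|\psi\rangle=\Big(\bigotimes_a\Phi_a\Big)\bigotimes_e|W_e\rangle,\qquad
|W\rangle=\sum_{i,j}W_{ij}|i\rangle|j\rangle,\qquad Z=\langle\psi|\psi\rangle .
\]
Let $\tau_0=I/\sqrt D,\tau_1,\dots,\tau_N$ be an orthonormal basis of Hermitian matrices, so that $N=D^2-1$. Then $Z$ has the form (\ref{Z}), with
\[
f_a({\bm\sigma}_a)=\tr\Big(\rho_a\bigotimes_b\tau_{\sigma_{ab}}\Big),\qquad
g_e(\sigma,\sigma')=\tr\big(W_e^\dagger\tau_\sigma W_e\tau_{\sigma'}^{T}\big).
\]
Let $\rho_{a,J}$ be the marginal of $\rho_a$ on the legs in $J$. In this model we define the amplitude through the purity,
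\begin{equation}
\theta_a(J)=(D^2/N)^{|J|/2}\,\big(\tr\rho_{a,J}^2\big)^{1/2}.
\label{thetaQ}
\end{equation}

\subsubsection{Positive model}

The variables take $q$ values. The vertex functions are positive, with $\max f_a\le B\min f_a$. The two variables on an edge are related by a uniformly random permutation. In a real orthonormal basis whose zeroth vector is constant, this model has the form (\ref{Z}) with $N=q-1$. Its amplitudes are given by Eq.~(\ref{theta}) in that basis.

\subsection{Main results}

The local hypothesis is that, at every vertex,
\begin{equation}
\E\,\theta_a(\partial a)\le\lambda,\qquad
\E\,\theta_a(J)\le\eta\quad\text{for }\emptyset\ne J\subsetneq\partial a .
\label{hyp}
\end{equation}
For deterministic tensors the expectations can be dropped. Running time means the number of arithmetic operations.

\begin{theorem}\label{th:alg}
For every $\Delta$ and $\lambda\in(0,1)$ there are $\eta>0$ and $c<\infty$ with the following property. For each complex or quantum model satisfying (\ref{hyp}), and all $\varepsilon,\delta\in(0,1/2)$, a deterministic algorithm computes $\widehat Z$ in time $(n/\varepsilon\delta)^{c\ln(N+1)}$ such that
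\[
\mathbb P\big(|\widehat Z-Z|\le\varepsilon|Z|\big)\ge1-\delta .
\]
The same holds for every positive model with $q\ge q_0(\Delta,B)$, with $c=c(\Delta,B)$.
\end{theorem}

The twists must be random. To see this, take a non-negative vertex model on a connected graph, with alphabet $\{1,2\}$ and partition function $Z'\ge1$. Extend its functions by $f_a({\bm0})=1$ and by zero elsewhere. For large constant $N$, condition (\ref{hyp}) holds, while trivial twists give $Z=1+Z'$. This includes the low-temperature antiferromagnetic Ising model, which has no efficient approximation scheme unless ${\rm NP}={\rm RP}$ \cite{14SS}.

\begin{theorem}\label{th:loc}
Let $Z^{ij}$, $i,j\in\{0,1\}$, be the partition functions of four models of the same kind, on the same graph and with the same twists, each satisfying the hypotheses of Theorem~\ref{th:alg}. Suppose that the function at a vertex $a$ depends only on $i$, the functions at distance at least $R$ from $a$ depend only on $j$, and all other functions are common. Then, for a constant $c$ with the same dependence as above,
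\[
\mathbb P\left(\left|\frac{Z^{00}Z^{11}}{Z^{10}Z^{01}}-1\right|>c\exp(-R/c)\right)\le c\exp(-R/c).
\]
\end{theorem}

Theorem~\ref{th:loc} is false for $\lambda=1$, even with $\eta=0$; see Appendix~\ref{app:ring}. The next two statements include models with no explicit twist.

\begin{corollary}\label{cor:peps}
In the quantum model, assume (\ref{hyp}) with $\lambda<1$ and sufficiently small $\eta=\eta(\Delta,\lambda)$. Let $O_a,O_b$ be fixed Hermitian operators of norm at most one at distinct vertices. Their one- and two-point functions in the normalized state can be computed to additive error $\varepsilon$, with time and probability bounds as in Theorem~\ref{th:alg}. Moreover,
\[
\E\,\big|\langle O_aO_b\rangle-\langle O_a\rangle\langle O_b\rangle\big|\le c\exp(-\operatorname{dist}(a,b)/c).
\]
These conclusions, and Theorem~\ref{th:alg}, hold for PEPS with independent standard complex Gaussian entries, for every physical dimension $d\ge2$ and every $D\ge D_0(\Delta)$.
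\end{corollary}

\begin{corollary}\label{cor:bias}
Let $G$ be $\Delta$-regular. Consider a network of bond dimension $q$ whose entries are independent complex Gaussians of variance one and mean $\mu$. If $\gamma>1$, $q\ge q_0(\Delta,\gamma)$ and $\mu\ge\gamma q^{-\Delta/4}$, then the conclusion of Theorem~\ref{th:alg} holds.
\end{corollary}

On the periodic square lattice the condition reads $\mu\ge\gamma/q$. Appendix~\ref{app:free} shows that, at large $q$, the free energy has a first-order transition exactly at $\gamma=1$.

\section{Summation of the series}
\label{sec:sum}

\subsection{Linear equations for partial sums}

Let $H$ be a finite graph with degrees at most $\Gamma\ge1$. We call its vertices \emph{sites}. At most $(3\Gamma)^k$ connected sets of $k$ sites contain a given site \cite{13BCKL}.

A \emph{polymer} is a nonempty connected set $S$ of sites, and it has a complex activity $w(S)$. A \emph{family} $\cP$ is a set of pairwise disjoint polymers. We write $w(\cP)$ for the product of their activities and $\|\cP\|$ for the number of sites they cover. Let $L(U)$ be the sum of $w(\cP)$ over all families inside a set $U$ of sites. For $u\in U$,
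\begin{equation}
L(U)=L(U-u)+\sum_{S:\,u\in S\subseteq U}w(S)\,L(U\setminus S).
\label{KS}
\end{equation}

Fix $\kappa\ge1$ and put
\begin{equation}
\alpha=\frac1{200\,\Gamma^2\kappa^4},\qquad \beta=\frac1{16\,\Gamma},
\qquad\text{so that}\qquad 12\,\Gamma\kappa^4\alpha\le\beta .
\label{const}
\end{equation}
For $M\ge1$, a set $U$ and any site $v$, call $(U,v)$ \emph{$M$-tempered} if $L(U)\ne0$ and, for every connected $T\ni v$,
\begin{align}
\sum_{\cP\text{ inside }T}|w(\cP)|\,\alpha^{-\|\cP\|}&\le M\kappa^{|T|},\label{T1}\\
|L(U\setminus A)|&\le M\kappa^{|T|}\,|L(U)|\qquad\text{for all }A\subseteq T.\label{T2}
\end{align}
The prefactor $M$ will be polynomial in $n$. It leaves room for large activities and for near-zeros of $L$.

Now let $v\in U$. For $A\subseteq U$, let $t(A)$ be the least size of a connected set containing $A\cup\{v\}$. We want to approximate $y(\{v\})$, where
\[
y(A)=L(U\setminus A)/L(U).
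\]
Choose an order $m\ge1$. Introduce an unknown $x(A)$ for each $A\subseteq U$ with $t(A)\le2m$. For $u\in U\setminus A$ with $t(A\cup\{u\})\le m$, define the residual of the truncated equation (\ref{KS}),
\[
\cR_x(A,u)=x(A)-x(A\cup\{u\})-\sum_{\substack{u\in S\subseteq U\setminus A\\ |S|\le m}}w(S)\,x(A\cup S).
\]
Every set appearing here has $t\le2m$. The \emph{approximation of order $m$} is the minimizer $x$ of
\begin{equation}
Q(x)=\sum_A\left|\frac{x(A)}{M\kappa^{t(A)}}\right|^2+\sum_{A,u}\left|\frac{\cR_x(A,u)}{M^2\beta^m}\right|^2
\qquad\text{subject to }x(\emptyset)=1 .
\label{LS}
\end{equation}
The form $Q$ is positive definite, so $x$ is unique and is found by solving one linear system. The number of terms in $Q$ is at most
\begin{equation}
\sum_{k=1}^{2m}(6\Gamma)^k+\sum_{k=1}^{m}k(6\Gamma)^k\le1.4\,(6\Gamma)^{2m}\le\Lambda^2,\qquad \Lambda=(8\Gamma)^m .
\label{count}
\end{equation}

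\subsection{Two-replica estimate}

\begin{proposition}\label{pr:det}
If $(U,v)$ and $(U-v,v)$ are $M$-tempered, then the approximation of order $m$ satisfies
\[
\left|\frac{x(\{v\})}{y(\{v\})}-1\right|\le\frac{2M^7}{\alpha}\,2^{-m}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: both vectors are approximate solutions.}
By (\ref{T2}), $|y(A)|\le M\kappa^{t(A)}$. By (\ref{KS}), $\cR_y(A,u)$ is the sum of $w(S)y(A\cup S)$ over the omitted polymers, which have size $k>m$. The set $A\cup S$ lies in a connected set that contains $v$ and has at most $m+k\le2k$ sites. Applying (\ref{T1}) and (\ref{T2}) to that set gives
\[
|\cR_y(A,u)|\le\sum_{k>m}(3\Gamma)^k\,M\kappa^{2k}\alpha^k\,M\kappa^{2k}\le M^2\beta^m .
\]
Thus each term of $Q(y)$ is at most one. Since $y(\emptyset)=1$, we get $Q(x)\le Q(y)\le\Lambda^2$, and hence
\[
|x(A)|\le\Lambda M\kappa^{t(A)},\qquad |\cR_x(A,u)|\le\Lambda M^2\beta^m .
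\]

\emph{Step 2: an antisymmetric combination.}
Put
\[
\Omega(A,A')=x(A)y(A')-x(A')y(A).
\]
Then $\Omega(A,A)=0$ and $\Omega(\{v\},\emptyset)=x(\{v\})-y(\{v\})$. Suppose that $A\cup A'$ is connected, contains $v$, and has $k\le2m$ sites. Step~1 gives
\begin{equation}
|\Omega(A,A')|\le2\Lambda M^2\kappa^{2k}.
\label{leaf}
\end{equation}
If $k\le m$ and $u\in A'\setminus A$, then
\begin{equation}
\Omega(A,A')=\Omega(A\cup\{u\},A')+\sum_{\substack{u\in S\subseteq U\setminus A\\|S|\le m}}w(S)\,\Omega(A\cup S,A')+\mathcal E .
\label{step}
\end{equation}
The error is $\mathcal E=\cR_x(A,u)y(A')-x(A')\cR_y(A,u)$, so
\begin{equation}
|\mathcal E|\le2\Lambda M^3\beta^m\kappa^k .
\label{err}
\end{equation}
For $u\in A\setminus A'$ the same expansion applies to the second argument.

\emph{Step 3: iteration.}
Start from $(\{v\},\emptyset)$. As long as $A\ne A'$ and $|A\cup A'|\le m$, apply (\ref{step}) at the first site $u$ of the symmetric difference, in some fixed order. This generates a tree, which is finite because $|A|+|A'|$ increases. Label each node by $(A,\cP,A',\cP')$, where $\cP$ and $\cP'$ are the families of polymers added so far to the two arguments. The coefficient of the node is $w(\cP)w(\cP')$. The tree has three properties.

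(i) The set $T=A\cup A'$ is connected, contains $v$, and has at most $2m$ sites. Indeed, each added polymer has at most $m$ sites and meets the previous $T$.

(ii) Every site of $T-v$ is covered by $\cP$ or $\cP'$, because the first term of (\ref{step}) does not enlarge $T$. Hence $\|\cP\|+\|\cP'\|\ge|T|-1$.

(iii) Distinct nodes have distinct labels. Along one branch, $|A|+|A'|$ increases. Where two branches separate, they cover $u$ by different polymers in the expanded argument, or one of them leaves $u$ uncovered there. Later polymers in that argument avoid $u$, so the difference persists.

Let $\Xi_k$ be the sum of the absolute coefficients of all nodes with $|T|=k$. There are at most $(3\Gamma)^k$ choices of $T$, and at most $4^k$ choices of $(A,A')$ for each. Using (ii), (iii) and two applications of (\ref{T1}), we obtain
\[
\Xi_k\le(12\Gamma)^k\alpha^{k-1}M^2\kappa^{2k}\le\alpha^{-1}M^2\beta^k\kappa^{-2k}.
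\]
Leaves with $A=A'$ contribute zero. The other leaves have $k>m$ and obey (\ref{leaf}). Each internal node contributes an error bounded by (\ref{err}). Since $\Lambda\beta^m=2^{-m}$ and $\beta\le1/16$,
\[
|x(\{v\})-y(\{v\})|\le\frac{2\Lambda}{\alpha}\Big(M^4\sum_{k>m}\beta^k+M^5\beta^m\sum_{k\ge1}\beta^k\Big)\le\frac{M^5}{\alpha}\,2^{-m}.
\]

\emph{Step 4: relative error.}
Divide (\ref{KS}), taken at $u=v$, by $L(U-v)$. Because $(U-v,v)$ is tempered,
\[
|y(\{v\})|^{-1}\le1+M^2\sum_{k\ge1}(3\Gamma\kappa^2\alpha)^k\le2M^2 .\qedhere
\]
\end{proof}

\subsection{Random activities}

\begin{proposition}\label{pr:rand}
Let the activities be random, with every $L(U)$ nonzero almost surely. Suppose that there are $s\in(0,1]$, $K\ge1$ and $\zeta\ge0$ such that, for all sets $A,U$ of sites,
\begin{align}
\E\sum_{\cP\text{ covering exactly }A}|w(\cP)|&\le\zeta^{|A|},\label{H1}\\
\E\,\big|L(U\setminus A)/L(U)\big|^s&\le K^{|A|},\label{H2}
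\end{align}
and suppose that
\begin{equation}
200\,\Gamma^2\,(12\,\Gamma K)^{4/s}\,\zeta\le1 .
\label{H3}
\end{equation}
Take $\kappa=(12\Gamma K)^{1/s}$. Then each pair $(U,v)$ is $M$-tempered with probability at least $1-2M^{-s}$.

If $H$ has at most $n$ sites, the full sum $L(H)$ can be computed to relative error $\varepsilon$ with probability at least $1-\delta$. The computation uses activities of polymers of size at most $m=O(\ln(n/\varepsilon\delta))$, and $n\,2^{O(m)}$ further operations. The implied constants depend only on $\Gamma,K,s$.
\end{proposition}

\begin{proof}
Condition (\ref{H3}) says that $\zeta\le\alpha$. By (\ref{H1}), the left side of (\ref{T1}) therefore has mean at most $2^{|T|}$. By Markov's inequality, (\ref{T1}) fails for some $T$ with probability at most
\[
M^{-1}\sum_{k\ge1}(6\Gamma/\kappa)^k\le M^{-1}.
\]
Similarly, by (\ref{H2}), condition (\ref{T2}) fails for some $A\subseteq T$ with probability at most
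\[
M^{-s}\sum_{k\ge1}(6\Gamma K/\kappa^s)^k=M^{-s}.
\]

Order the sites and put $U_j=\{v_1,\dots,v_j\}$. Then $L(H)=\prod_jy_j^{-1}$, where $y_j=L(U_{j-1})/L(U_j)$. Take $M=(4n/\delta)^{1/s}$. With probability at least $1-\delta$, all pairs $(U_j,v_j)$ and $(U_{j-1},v_j)$ are tempered.

Choose the least $m$ with $2M^72^{-m}/\alpha\le\varepsilon/(4n)$, and let $x_j$ be the approximation of order $m$ to $y_j$. Proposition~\ref{pr:det} gives $|y_j/x_j-1|\le\varepsilon/(2n)$. Hence $\prod_jx_j^{-1}$ has relative error at most $\exp(\varepsilon/2)-1\le\varepsilon$. The cost follows from (\ref{count}).
\end{proof}

\section{Derivation for the twisted models}
\label{sec:twist}

\subsection{Mean size of a loop}

In each model, the entries of $h_e$ are matrix elements of an irreducible unitary representation of dimension $N$, taken between orthonormal bases. The representations are the defining one of $U(N)$, the traceless adjoint one of $U(D)$, and the standard one of the symmetric group. Schur orthogonality gives
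\[
\E\,h_e(i,j)\overline{h_e(k,l)}=\delta_{ik}\delta_{jl}/N .
\]
Averaging over the twists alone, we find
\begin{equation}
\big(\E_h|r(C)|^2\big)^{1/2}=\prod_aN^{-|C\cap\partial a|/4}\,\big\|f_a^{C\cap\partial a}\big\| .
\label{second}
\end{equation}
This identity also holds on graphs with multiple edges. Similar second moments are familiar for random tensor networks \cite{16HNQ}.

In the quantum model, the entries of $f_a^J$ are $D^{|J|/2}$ times coefficients of $\rho_{a,J}$ in an orthonormal basis. Therefore
\begin{equation}
N^{-|J|/4}\|f_a^J\|\le(D^2/N)^{|J|/4}\big(\tr\rho_{a,J}^2\big)^{1/2}=(D^2/N)^{-|J|/4}\,\theta_a(J).
\label{purity}
\end{equation}
In all three models $\theta_a(\emptyset)=1$, and independence of the vertex functions gives
\begin{equation}
\E|r(C)|\le\prod_a\E\,\theta_a(C\cap\partial a).
\label{first}
\end{equation}

\subsection{Blocks}

Partition $V$ into connected blocks. The blocks are the sites of $H$, and two of them are adjacent if an edge of $G$ joins them. Let $E_v$ be the set of edges with an endpoint in the block $v$, and take $\Gamma\ge\max_v|E_v|$.

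Define $w(S)$ as the sum of $r(C)$ over the nonempty $C$ that touch exactly the blocks of $S$ and link them into one component. For $F\subseteq E$ put
\[
L_F=\sum_{C\subseteq F}r(C).
\]
This is $Z/Z_0$ for the model in which all edges outside $F$ are \emph{cut}, that is, have $h_e=0$. By multiplicativity $L(U)=L_{E[U]}$, where $E[U]$ consists of the edges with both ends in blocks of $U$. In particular $L(H)=Z/Z_0$.

A loop is determined by its intersections with the sets $E_v$. So (\ref{first}) implies (\ref{H1}) with
\begin{equation}
\zeta=\max_v\sum_{\emptyset\ne C\subseteq E_v}\ \prod_{a\in v}\E\,\theta_a(C\cap\partial a).
\label{zeta}
\end{equation}

For the positive model the blocks will be single vertices. For the other two models we use a large integer $\ell$, to be fixed below. Components of $G$ with fewer than $\ell$ vertices are evaluated exactly and removed.

Every other component splits into connected blocks with between $\ell$ and $2\Delta\ell$ vertices. To construct them, root a spanning tree and repeatedly remove a smallest subtree of descendants that has at least $\ell$ vertices. Such a subtree has at most $1+\Delta(\ell-1)$ vertices. When fewer than $\ell$ vertices remain, attach them to the last block. We set
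\[
\Gamma=2\Delta^2\ell,\qquad \eta=2^{-\Gamma}\lambda^\ell .
\]

Consider a term of (\ref{zeta}). If some vertex of the block is partly excited, the term is at most $\eta$. Otherwise every vertex is fully excited or not excited at all. Vertices of these two types cannot be adjacent, and the block is connected. Hence $C=E_v$, and the term is at most $\lambda^\ell$. It follows that
\begin{equation}
\zeta\le\lambda^\ell+2^\Gamma\eta=2\lambda^\ell .
\label{zeta2}
\end{equation}

\subsection{Small denominators}

It remains to prove (\ref{H2}) with a good enough $K$. We use the following observation. Remove edges one at a time, $F_j=F_{j-1}-e_j$, and write
\begin{equation}
\frac{L_{F_k}}{L_{F_0}}=\frac{L_{F_1}}{L_{F_0}}\,\frac{L_{F_2}}{L_{F_1}}\cdots\frac{L_{F_k}}{L_{F_{k-1}}} .
\label{tele}
\end{equation}
Only the first factor depends on $h_{e_1}$. Among the remaining factors, only the second depends on $h_{e_2}$, and so on. Thus a moment bound for one twist, uniform in all other data, multiplies along the product.

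The one-edge bounds below also show that $L_{F-e}\ne0$ implies $L_F\ne0$ almost surely. Since $L_\emptyset=1$, every $L_F$ is nonzero almost surely.

\subsubsection{Complex model}

The difference $L_F-L_{F-e}$ is linear in $h_e$. The law of $h_e$ is unchanged when it is multiplied by a uniform phase $z$. It is therefore enough to bound $\E_z|1+\xi z|^{-s}$ uniformly in $\xi\in\mathbb C$.

For $|\xi|\le1$ and $s\le1/2$, Parseval's identity for $(1+\xi z)^{-s/2}$ gives
\[
\E_z|1+\xi z|^{-s}\le k_s,\qquad k_s=\sum_{j\ge0}\binom{-s/2}{j}^2=1+O(s^2).
\]
The last estimate holds because the series converges at $s=1/2$, and $\big|\binom{-s/2}{j}\big|/s$ is nondecreasing in $s$ for $j\ge1$. For $|\xi|>1$, factoring out $\xi z$ gives the same bound.

By (\ref{tele}), condition (\ref{H2}) holds with $K=k_s^\Gamma$. Since $k_s^{1/s}\to1$ as $s\to0$, we can fix $s=s(\Delta,\lambda)$ with $k_s^{8\Delta^2/s}\le\lambda^{-1/2}$. Then, for every $\ell$,
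\begin{equation}
K^{4/s}\le\lambda^{-\ell/2}.
\label{KC}
\end{equation}

\subsubsection{Quantum model}

Here the twist contains no free phase, and we argue in two stages.

\emph{One edge.} Cutting an edge replaces $|W_e\rangle\langle W_e|$ by $I/D$. Both operators are positive. Contracting everything except $e$ therefore leaves a positive operator on its two ends, and
\[
L_F/L_{F-e}=D\,\langle W_e|\omega|W_e\rangle
\]
for a density matrix $\omega$ independent of $W_e$. We claim that, for an absolute constant $K_0\ge1$,
\begin{equation}
\E_W\big(D\langle W|\omega|W\rangle\big)^{-1/8}\le K_0 .
\label{one}
\end{equation}

By convexity we may assume that $\omega$ is pure. By the singular value decomposition and Haar invariance, the variable then has the law of $D|\sum_ib_iW_{ii}|^2$, where $b_i\ge0$ and $\sum_ib_i^2=1$. Given their moduli, the $W_{ii}$ have independent uniform phases.

So consider $Y=\sum_ic_i\cos\varphi_i$, with independent uniform angles and $\sum_ic_i^2=1$. Its characteristic function is $\prod_iJ_0(c_it)$. The Bessel function satisfies $|J_0(t)|\le(1+c_*t^2)^{-1/4}$ for some $c_*>0$. This follows from its expansion at zero, the bound $|J_0(t)|<1$ for $t\ne0$, and its decay $O(|t|^{-1/2})$. Hence the characteristic function is at most $(1+c_*t^2)^{-1/4}$ in modulus. With $g$ a standard real Gaussian,
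\[
\mathbb P(|Y|\le p)\le2\,\E\exp\big(-Y^2/2p^2\big)\le2\,\E\big(c_*g^2/p^2\big)^{-1/4}=O(\sqrt p).
\]
Thus $\E|Y|^{-1/4}=O(1)$. The left side of (\ref{one}) is consequently at most a constant times
\[
\E\Big(D\sum_ib_i^2|W_{ii}|^2\Big)^{-1/8}\le\E\big(D|W_{11}|^2\big)^{-1/8},
\]
where we used convexity again. The right side is bounded, since for $p\le1$
\[
\mathbb P(D|W_{11}|^2\le p)=1-(1-p/D)^{D-1}\le p .
\]
This proves (\ref{one}).

\emph{One block.} Let $v\in U$ and $X=L(U)/L(U-v)>0$. Condition on the tensors outside $v$ and on the twists in $E[U-v]$. Equations (\ref{tele}) and (\ref{one}) give $\E X^{-1/8}\le K_0^\Gamma$.

We also show that $X$ is close to one. Contract everything outside $v$. This leaves a positive operator on the outer ends of the edges joining $v$ to $U-v$. After normalization it acts as one extra vertex of the quantum model, with purities at most one. The ratio $X$ is exactly the loop series of the model formed by $v$ and this extra vertex.

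Apply (\ref{second}) to that model. The extra vertex contributes at most $(D^2/N)^{1/4}$ per excited leg. This is cancelled by the spare factor in (\ref{purity}) at the other end of the leg. Therefore $\E|X-1|\le\zeta$, and $\mathbb P(X<1/2)\le4\lambda^\ell$ by (\ref{zeta2}).

Fix $s=s(\Delta,\lambda)\le1/16$ with $K_0^{16s\Delta^2}\le\lambda^{-1/2}$. By the Cauchy-Schwarz and Jensen inequalities,
\[
\E X^{-s}\le2^s+\big(\E X^{-2s}\big)^{1/2}\,\mathbb P(X<1/2)^{1/2}
\le2+2K_0^{8s\Gamma}\lambda^{\ell/2}\le4 .
\]
This holds for all values of the conditioned data, which determine $L(U')$ for every $U'\subseteq U-v$. Removing the blocks of $A$ one at a time, as in (\ref{tele}), proves (\ref{H2}) with $K=4$.

\subsubsection{Positive model}

Cutting an edge replaces its permutation matrix by the matrix with all entries $1/q$. Changing the variable at one end of the edge changes the weight of a configuration by a factor of at most $B$. Hence $0<L_{F-e}\le BL_F$. With single vertices as blocks, (\ref{H2}) holds for $\Gamma=\Delta$, $s=1$ and $K=B^\Delta$.

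The norm $\|f_a^J\|$ is at most the ratio of the root mean square of the original positive function to its mean, which is at most $B$. Thus $\zeta\le2^\Delta B(q-1)^{-1/4}$.

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{th:alg}]
In the complex and quantum models, $s$ has been fixed independently of $\ell$. By (\ref{zeta2}), together with (\ref{KC}) or $K=4$, the left side of (\ref{H3}) is at most a polynomial in $\ell$ times $\lambda^{\ell/2}$. Choose $\ell=\ell(\Delta,\lambda)$ so that (\ref{H3}) holds. This fixes $\eta$. In the positive model, (\ref{H3}) holds once $q$ is large.

Now apply Proposition~\ref{pr:rand}. A polymer of at most $m$ blocks involves at most $\Gamma m$ edges. Its activity can be found by direct summation in $(N+1)^{O(\Gamma m)}$ operations. This gives the stated running time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:loc}]
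By enlarging $c$ we may assume that $R$ is large. If $a$ lies in one of the removed small components, the cross ratio equals one. Otherwise let $v$ be the block containing $a$, and put $y^{ij}=L^{ij}(H-v)/L^{ij}(H)$. The numerator does not depend on $i$. The factors $Z_0^{ij}$ and the contributions of small components cancel, so
\[
\frac{Z^{00}Z^{11}}{Z^{10}Z^{01}}=\frac{y^{10}y^{01}}{y^{11}y^{00}} .
\]

Take $m=\lfloor R/(4\Delta\ell)\rfloor$, with $\ell=1$ in the positive model, and take $M=2^{m/14}$. Problem (\ref{LS}) involves only vertices at distance less than $R$ from $a$. Its solution therefore does not depend on $j$. By Propositions~\ref{pr:det} and~\ref{pr:rand}, for each $i$ this solution approximates both $y^{i0}$ and $y^{i1}$ to relative error $2^{1-m/2}/\alpha$. The total failure probability is at most $16\cdot2^{-sm/14}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:peps}]
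Replace $\Phi_a$ by $(1+tO_a)^{1/2}\Phi_a$ and normalize. In the operator order, the new $\rho_a$ is at most $(1+t)/(1-t)$ times the old one. The same then holds for all its marginals, so the amplitudes (\ref{thetaQ}) grow by at most this factor. Fix $t\in(0,1)$ with $\lambda(1+t)/(1-t)<1$, and decrease $\eta$ accordingly.

Both theorems now apply to the four models obtained by making this change at $a$, at $b$, at both, or at neither. Up to known normalizations, the ratios of their partition functions are $\langle1+tO_a\rangle$, $\langle1+tO_b\rangle$ and $\langle(1+tO_a)(1+tO_b)\rangle$. This gives the algorithm. The cross ratio is
\[
1+t^2\,\frac{\langle O_aO_b\rangle-\langle O_a\rangle\langle O_b\rangle}{\langle1+tO_a\rangle\langle1+tO_b\rangle}.
\]
The covariance is bounded, so Theorem~\ref{th:loc} gives its decay in mean.

For Gaussian tensors, absorbing an independent twist into one endpoint of each edge changes neither the joint law of the tensors nor the values of $Z_0$ and $r(C)$. The algorithm uses only these values, so the results apply to the untwisted model.

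The marginal of a Haar-random pure state on $\mathbb C^k\otimes\mathbb C^l$ has mean purity $(k+l)/(kl+1)\le1/k+1/l$ \cite{78Lub}. Hence $\E\tr\rho_{a,J}^2$ is at most $1/d+1/D$ for $J=\partial a$, and at most $2/D$ for the other nonempty $J$. For large $D$, condition (\ref{hyp}) holds with $\lambda=3/4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bias}]
Pass to a real orthonormal basis whose zeroth vector is constant. The entries become independent standard complex Gaussians, except that $f_a({\bm0})$ has mean $\nu=\mu q^{\Delta/2}\ge\gamma q^{\Delta/4}$. As above, Haar twists can be inserted without changing the law.

Since $1/|z|$ is locally integrable in the plane, $\nu\,\E|f_a({\bm0})|^{-1}\to1$ as $\nu\to\infty$. Thus, for $J\ne\emptyset$ and $q\to\infty$,
\[
\E\,\theta_a(J)\le(1+o(1))\,N^{|J|/4}/\nu\le(1+o(1))\,\gamma^{-1}q^{-(\Delta-|J|)/4}.
\]
For large $q$, condition (\ref{hyp}) holds with any fixed $\lambda\in(1/\gamma,1)$.
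\end{proof}

\section{Conclusions}
\label{sec:con}

For twisted models, the problems (\ref{LS}) provide a sequence of approximations of the kind sought in \cite{06CC}. Their cost grows exponentially with the order and their error falls exponentially, so logarithmic order is enough. Loops need only be small on average, and the weights need not be positive. Proposition~\ref{pr:rand} does not refer to twists. It applies to any disordered loop series for which the two moment bounds can be checked.

Several limitations remain. The threshold $\lambda=1$ is sharp for locality, but $\eta$ is small and unoptimized, so the Gaussian examples need a large bond dimension. The exponent in the running time is large and grows as $\ln(N+1)$. We have not treated real signed tensors with orthogonal twists, for which both the phase average and positivity are unavailable. Finally, we have not proved that approximation is hard on average for $\lambda\ge1$.

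\appendix

\section{Free energy of the biased Gaussian network}
\label{app:free}

\begin{proposition}
Let $G$ be connected and $\Delta$-regular. In the Gaussian network of Corollary~\ref{cor:bias}, let $\mu=\gamma q^{-\Delta/4}$ with any $\gamma>0$. Then
\[
\frac1n\,\E\ln\left|\frac{Z}{\E Z}\right|=\max(0,-\ln\gamma)+O\big(q^{-1/2}+n^{-1/2}\big).
\]
\end{proposition}

\begin{proof}
We have $\E Z=\gamma^nq^{|E|/2}$. For $S\subseteq V$, let $|\partial S|$ be the number of edges leaving $S$. Keeping only the edges of a spanning tree shows that $\sum_Sp^{|\partial S|}\le2(1+p)^n$ for $0\le p\le1$.

Expand each tensor into its mean and its noise. The resulting terms are orthogonal, and
\[
\E|Z/\E Z|^2=\sum_S\gamma^{-2|S|}q^{-|\partial S|/2}\le2\max(1,\gamma^{-2n})\,(1+q^{-1/2})^n .
\]
Jensen's inequality gives the upper bound.

For the lower bound, multiply all the noise by a common uniform phase $z$. Then $Z$ is a polynomial in $z$. Its constant term is $\E Z$, and its leading coefficient is the contraction $Z_*$ of the noise alone. Jensen's formula gives
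\[
\E\ln|Z|\ge\max\big(\ln\E Z,\ \E\ln|Z_*|\big).
\]
Put $Y=|Z_*|/q^{|E|/2}$. By Wick's rule, $\E Y^2=1$ and $\E Y^4=\sum_Sq^{-|\partial S|}\le2\exp(n/q)$. H\"older's inequality then gives $\E Y^t\ge1/\E Y^4$ for $0<t\le2$.

Given all tensors but one, $Z_*$ is a centered complex Gaussian. So $\ln Y$ minus its conditional mean has the law of $\ln|g|-\E\ln|g|$, with $g$ a standard complex Gaussian. Reveal the tensors one at a time. By Jensen's inequality, each martingale increment of $\ln Y$ has conditional moment generating function at most $\exp(c_1t^2)$ for $0<t\le2$, where $c_1$ is absolute. Hence
\[
\E Y^t\le\exp\big(t\,\E\ln Y+c_1t^2n\big).
\]
Combining the two bounds yields $\E\ln Y\ge-(\ln2+n/q)/t-c_1tn$. Now take $t=q^{-1/2}+n^{-1/2}$.
\end{proof}

\section{Single loop example}
\label{app:ring}

Consider the complex model on a consistently oriented ring of $k$ vertices. Take $f_a(0,0)=1$ and $f_a(i,i)=\lambda$ for $i\ge1$, with all other entries zero. This is a BP gauge, with $\theta_a(\partial a)=\lambda$ and $\theta_a(J)=0$ for $|J|=1$. The partition function is
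\[
Z=1+\lambda^k\tr h,
\]
where the product $h$ of the twists is Haar distributed.

Apply the construction of Theorem~\ref{th:loc} by setting the excited entries to zero at one or both of two opposite vertices. Each of the three modified models has partition function one. The cross ratio is therefore $1+\lambda^k\tr h$. The law of $\tr h$ does not depend on $k$, so the cross ratio tends to one in probability if and only if $\lambda<1$.

The example also shows why an expansion of $\ln Z$ cannot replace Section~\ref{sec:sum}. Place such rings on disjoint plaquettes of a large square lattice, and force all other edges into the ground state. Take $\lambda$ equal to the small constant $\eta$, so that (\ref{hyp}) holds, and fix $N>\eta^{-4}$. Each plaquette independently has $|\eta^4\tr h|>1$ with a fixed positive probability. With probability tending to one, some plaquette does. The Taylor series of $\ln Z$ in the loop weights then diverges, while Theorem~\ref{th:alg} still applies.

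\end{document}
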